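# The Cost of Hidden Nodes for Edge Selection in Linear Hawkes Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recordings of point process networks usually miss most of the nodes, so one would like guarantees for edge selection that hold however many are missing. We determine the cost of such a guarantee for a stable, excitatory, linear Hawkes network with a known exponential kernel. With $p$ recorded nodes and any number of hidden ones, the recording time needed to select edges of strength at least $\tau$ is
$$\exp\{\Theta(\tau^{-1/3}\log(1/\tau))\}\,\log p .$$
If each recorded node has at most $d$ parents, with $d$ between a constant and $\tau^{-1/5}$, the time is $\tau^{-\Theta(d)}\log p$. This second result holds even when the hidden nodes obey the stability and flow bounds of Wang and Shojaie (2021). Under those bounds alone, no estimator attains a polynomial rate, and their condition on the confounding for the rate $T^{-2/5}$ cannot be relaxed.

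## 1 Introduction

A spike train recording covers a small fraction of a neural circuit. Dependence between two recorded neurons may therefore reflect a connection between them, or input from neurons that were not recorded. Wang and Shojaie (2021) studied this problem for the linear Hawkes process (Hawkes, 1971). They adapted the spectral deconfounding of Ćevid et al. (2020) and bounded the estimation error after time $T$ by a term of order $T^{-2/5}$ plus a confounding term. Their rate does not involve the number of hidden nodes, and they use it to select edges of strength of order $T^{-2/5}$. It is natural to ask whether a better procedure could remove the confounding term and keep a comparable rate.

Later work suggests that it might. Jin and Huang (2025) identify networks with latent nodes under conditions on the graph. Jung and Lee (2026) obtain generic local identification from third-order cumulants in small systems with a common signal. Closest to our problem, Mossel and Sridhar (2026) recover undirected edges under partial observation, in time polylogarithmic in the size of the network, by counting pairs and triples of nearby events. They allow non-stationary dynamics, but they fix the degree and the edge strength, and they require self-excitation and cross-excitation coefficients to be separated. For the fully recorded networks of Linkerhägner et al. (2026), time of order $\log p$ is necessary and sufficient.

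In the other direction, Petrillo (2026) shows that an exponential Hawkes process is exactly a Cox process. Self-excitation thus cannot be distinguished from an unrestricted random environment. That environment, however, is a continuous-state branching process of infinite variation, which no stable network of hidden nodes with the same kernel can produce. The cost of confounding within the Hawkes model is left open by these results.

In this paper, we find that cost up to constants in the exponent. The directed graph among the recorded nodes, including its self-loops, can be recovered with no condition on the size of the confounding, no separation condition and no bound on the degree. But the smallest strength that can be selected is of order $(\log\log T/\log T)^3$, and a bounded number of hidden nodes already rules out any given polynomial rate.

We use several existing ideas. Moment matching and polynomial approximation are standard for functionals and mixtures (Lepski et al., 1999; Heinrich and Kahn, 2018; Wu and Yang, 2020). Our change of variables reduces to Proposition 2.1 of Petrillo (2026) when there are no hidden nodes. The first two contrasts in our Lemma 6 are those of Mossel and Sridhar (2026). The main new steps are to match moments inside a stable network with nonnegative weights, and to construct a polynomial that exposes self-excitation against every hidden network.

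## 2 The Linear Hawkes Process with Hidden Components

### 2.1 The model

A network has $p$ recorded nodes followed by $q<\infty$ hidden nodes. The counting process $N_i$ of node $i$ has intensity
$$\lambda_i(t)=\mu_i+\sum_{k=1}^{p+q}\beta_{ik}x_k(t),\qquad x_k(t)=\int_{-\infty}^{t-}e^{-(t-s)}\,dN_k(s),$$
where $B=(\beta_{ik})$ is nonnegative. This is the specification used in the simulations of Wang and Shojaie (2021). We work with the stationary process and write $\Lambda_i=\mathbb E\lambda_i$.

We use two standard descriptions. In the cluster representation (Hawkes and Oakes, 1974), immigrants of type $k$ arrive at rate $\mu_k$, and an event of type $k$ has children of type $i$ at rate $\beta_{ik}e^{-t}$ at age $t$. In the Markov representation (Errais et al., 2010), the vector $\lambda$ has generator
$$\mathcal A\phi(\lambda)=\sum_k\big[(\mu_k-\lambda_k)\partial_k\phi(\lambda)+\lambda_k\{\phi(\lambda+B_{\cdot k})-\phi(\lambda)\}\big].$$
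All moments of $\lambda$ are finite for a subcritical network.

### 2.2 The selection problem

We observe $N_1,\dots,N_p$ on $[0,T]$ and wish to recover
$$S=\{(i,j):i,j\le p,\ \beta_{ij}\neq0\}.$$
For a class $\mathcal N$ of networks, let $T^*(\mathcal N)$ be the infimum of the times $T$ at which some estimator satisfies $\mathbb P(\widehat S=S)\ge3/4$ throughout $\mathcal N$.

Wang and Shojaie measure the confounding at node $i$ by
$$\mathbf b_i=\mathrm{Cov}(\mathbf x)^{-1}\,\mathrm{Cov}\Big(\mathbf x,\sum_{k>p}\beta_{ik}x_k\Big),\qquad \mathbf x=(x_1,\dots,x_p)^\top .$$
For bounded sparsity, their Corollary 1 gives the rate $T^{-2/5}$ when $\|\mathbf b_i\|_2=O(T^{-2/5})$.

## 3 Hiding and Detecting Causal Effects

### 3.1 Imitating an edge with hidden nodes

Fix $\mu>0$, $\alpha\ge0$, a finite set $Y\subset(0,\infty)$, and nonnegative measures $a,m$ on $Y$. The *rank-one network* $(\alpha,a,m)$ has one visible node and one hidden node for each $y\in Y$, with intensities
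$$\lambda=\mu+\alpha x+\sum_{y\in Y}y\,x_y,\qquad \lambda_y=m_y+a_y\lambda .$$
Put $U(v)=-\alpha^{-1}\log(1-\alpha v)$, with $U(v)=v$ when $\alpha=0$. Appendix A shows that the law of the visible process depends only on the two functions
$$
\begin{aligned}
\chi(v)&=(1+\alpha)v+(1-\alpha v)\Big\{-U(v)+\sum_y a_y(e^{yU(v)}-1)\Big\},\\
\varphi(v)&=\mu U(v)+\sum_y m_y(e^{yU(v)}-1).
\end{aligned}\tag{1}
$$
We choose hidden nodes so that a network with $\alpha>0$ and one with $\alpha=0$ share the first $n$ Taylor coefficients of both functions. Dividing the visible events at random between two nodes then turns the self-loop into edges between distinct nodes as well.

### 3.2 A selection procedure

Fix recorded nodes $i,j$, possibly equal, and an integer $R\ge4$. A *pattern* $\pi=(w,k,s,h)$ consists of a word $w\in\{i,j\}^r$ with $1\le r\le R$, an integer $0\le k\le r$, a shift $s\in\{1,2\}$ and a width $h\in[0,1/3]$. Let $H_\pi$ count the tuples $t_1<\dots<t_r$ such that $t_l$ is an event of node $w_l$, the first $k$ times lie in $(0,h]$, and the others lie in $(sh,(s+1)h]$. Put $g_\pi=\mathbb EH_\pi$.

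The procedure uses a finite grid of widths, an integer $M$ and a tolerance $\Delta$, all specified in Appendix B.

1. Cut the record into blocks of length $M+1$. Evaluate the counts $H_\pi$ on the last unit of each block, which we call its *window*.
2. Form $K=\lfloor T/(M(M+1))\rfloor$ groups of $M$ blocks. Let $\widehat g_\pi$ be the median of the group averages (Nemirovsky and Yudin, 1983).
3. Consider the vectors $(g_\pi)$ of all networks in the model class with $\beta_{ij}=0$. Put $(i,j)$ in $\widehat S$ if the $\ell_\infty$ distance from $(\widehat g_\pi)$ to this set exceeds $2\Delta$.

The procedure shows what is statistically attainable. We do not claim that step 3 can be computed efficiently.

## 4 Theoretical Properties

Proofs are given in Appendix B. Fix constants $\rho,\gamma\in(0,1)$, $\rho_c>0$ and $0<2\mu_-\le\mu_+$. The symbols $c,C,d_0,\tau_0$ denote positive constants depending only on these, and $c,C$ may change between occurrences.

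**Assumption 1.** Every node satisfies $0\le\mu_i\le\mu_+$ and $\sum_k\beta_{ik}\le\rho$.

This gives stationarity and the bound $\Lambda_i\le\mu_+/(1-\rho)$.

**Assumption 2.** Every recorded node satisfies $\mu_j\ge\mu_-$ and $\sum_k\beta_{kj}\le\rho_c$.

Thus a recorded node is active and has bounded total influence.

**Assumption 3.** Every nonzero $\beta_{ij}$ with $i,j\le p$ is at least $\tau$.

This is the usual $\beta$-min condition. For $1\le d\le\infty$, let $\mathcal N(p,d,\tau)$ be the class of networks, with any $q$, that satisfy Assumptions 1–3 and have at most $d$ distinct nonzero values in each of the first $p$ rows of $B$. The last requirement holds, in particular, if each recorded node has at most $d$ parents. Put
$$d_\tau=\min(d,\tau^{-1/3}).$$

**Theorem 1.** *For $p\ge2$, $\tau\le\tau_0$ and $d_0\le d\le\infty$,*
$$\tau^{-c\,d_\tau}\log p\ \le\ T^*\big(\mathcal N(p,d,\tau)\big)\ \le\ \tau^{-C d_\tau}\log p .$$
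*For $\delta\le1/4$, the procedure of Section 3.2 recovers $S$ with probability at least $1-\delta$ once $T\ge\tau^{-Cd_\tau}\log(p/\delta)$.*

Write $T_p=T/\log p$ and let $T_p\to\infty$. For fixed $d\ge d_0$, the smallest strength that can be selected is $T_p^{-\Theta(1/d)}$. For $d=\infty$, it is of exact order
$$\left(\frac{\log\log T_p}{\log T_p}\right)^3 .$$
The cube has an informal explanation. The record reveals moments up to order $n\asymp\log T_p/\log\log T_p$. Stability allows at most $n$ incoming weights above $1/n$. A polynomial of degree $n$ on $[0,1/n]$ resolves distances $n^{-3}$ from the endpoint.

Theorem 1 asks only Assumption 1 of the hidden nodes. We next show that the obstruction remains when they are as regular as the recorded ones.

**Assumption 4.** The bounds of Assumption 2 also hold at every hidden node, and $\|B\|_2\le\gamma$.

Let $\mathcal N^\circ(p,d,\tau)$ be the subclass of $\mathcal N(p,d,\tau)$ in which Assumption 4 holds and each recorded node has at most $d$ parents. These networks satisfy Assumptions 1, 3 and 4 of Wang and Shojaie (2021), and the lower intensity bound in their Assumption 2. Their upper intensity bound cannot hold almost surely once a coefficient is positive, since arbitrarily large bursts have positive probability. Corollary 1 shows that our examples satisfy it with high probability.

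**Theorem 2.** *For $p\ge2$, $\tau\le\tau_0$ and $d_0\le d\le\infty$,*
$$T^*\big(\mathcal N^\circ(p,d,\tau)\big)\ \ge\ \tau^{-c\min(d,\,\tau^{-1/5})}\log p .$$
*Together with Theorem 1, this gives $T^*=\tau^{-\Theta(d)}\log p$ for $d_0\le d\le\tau^{-1/5}$.*

Two recorded nodes already show the phenomenon.

**Corollary 1.** *Let $T$ be large, let $0<\tau\le(18\log T)^{-5}$, and put $n=\lceil18\log T/\log(1/\tau)\rceil$. There are two networks satisfying Assumptions 1–4, with $p=2$ and $q\le Cn$, such that:*

1. *$\beta_{11},\beta_{12},\beta_{21},\beta_{22}$ all equal $0$ in the first network and $\tau$ in the second;*
2. *the laws of the two records on $[0,T]$ are within $1/T$ in total variation;*
3. *in each network, with probability at least $1-1/T$, all intensities stay in $[\mu_-,\mu_++1]$ on $[0,T]$;*
4. *in each network, $\|\mathbf b_i\|_2\le Cn^4\tau$ for $i=1,2$.*

Under one of these networks, any estimator of $\beta_{12}$ errs by at least $\tau/2$ with probability at least $(1-1/T)/2$. Taking $\tau=(18\log T)^{-5}$ shows that no polynomial rate holds uniformly in $q$. Theorem 2 of Wang and Shojaie (2021) is stated without a condition on $\mathbf b_i$. If their intensity bound is read as in part 3, no estimator satisfies it in that form.

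If instead $\tau\le T^{-\delta}$ for a fixed $\delta>0$, then $n$ is bounded and $\|\mathbf b_i\|_2=O(\tau)$. An error as large as the confounding is therefore unavoidable. In particular, their condition $\|\mathbf b_i\|_2=O(T^{-2/5})$ cannot be weakened by any unbounded factor while keeping the rate $T^{-2/5}$.

## 5 Discussion

We have shown that hidden nodes leave the recorded graph of an exponential Hawkes network identifiable, but can make the recording time exponential in the number of parents. The growth stops at about $\tau^{-1/3}$ distinct weights, because stability limits how many weights can be large. The lower bounds extend to any larger model, including those with unknown kernels or inhibition. The upper bound uses the common exponential kernel and nonnegative coefficients.

These are worst-case results, and our constants are not optimized. In the examples, the two recorded nodes have equal self-excitation and cross-excitation, which is the case excluded by Mossel and Sridhar (2026). The network with edges also has weak feedback from recorded to hidden nodes.

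One gap remains. Under Assumption 4 with $d=\infty$, our bounds place the smallest selectable strength between the fifth and third powers of $\log\log T_p/\log T_p$. We have not determined the exact power in that subclass.

## Appendix A. Additional Details on Rank-One Networks

Throughout, $\mu=2\mu_-$.

**The generating functional.** Consider a rank-one network with $\alpha+\sum_y ya_y<1$. Let $f:\mathbb R\to[-1,0]$ be measurable and vanish outside $[0,T]$. Give visible events the weight $\alpha$, and events of hidden node $y$ the weight $y$.

The offspring rates of an event are proportional to its weight. For an event of weight $y$ at time $t$, the expected product of $1+f$ over its visible strict descendants is therefore $e^{yu(t)}$, where
$$u(t)=\int_t^Te^{-(s-t)}\Big\{(1+f(s))e^{\alpha u(s)}-1+\sum_ya_y(e^{yu(s)}-1)\Big\}ds .$$
The expression in braces is nonpositive, and by Fubini's theorem it has the same integral over $(-\infty,T]$ as $u$. Immigrants arrive at rates $\mu$ and $m_y+\mu a_y$. Hence the visible process $N$ satisfies
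$$\log\mathbb E\prod_{t\in N}(1+f(t))=\int_{-\infty}^T\Big\{\mu u+\sum_ym_y(e^{yu}-1)\Big\}dt .$$
Substitute $u=U(v)$, so that $e^{-\alpha u}=1-\alpha v$ and $\dot v=e^{-\alpha u}\dot u$. The equation for $u$ becomes $-\dot v=-v+f+\chi(v)$. Thus
$$v(t)=\int_t^Te^{-(s-t)}\{f(s)+\chi(v(s))\}ds,\qquad \log\mathbb E\prod_{t\in N}(1+f(t))=\int_{-\infty}^T\varphi(v(t))\,dt. \tag{2}$$

To pass from (2) to total variation, we solve it in a convolution algebra, in the spirit of Le Cam (1960).

**Lemma 1.** *Let $L\le1/8$. Suppose two rank-one networks both satisfy*
$$Y\subset(0,L],\qquad \alpha\le L/200,\qquad \sum_y y(a_y+m_y)\le1/200 .$$
*If their functions $\chi$, and their functions $\varphi$, have the same Taylor coefficients through order $n$, then the visible laws on $[0,T]$ satisfy*
$$1-\mathrm{TV}\ge\exp\{-CT(4L)^n\}.$$

*Proof.* On the complex disc $|v|\le1/L$ we have $|U(v)|\le2|v|$ and $|e^{yU(v)}-1|\le15y|v|$. Also,
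$$(1+\alpha)v-(1-\alpha v)U(v)=\alpha v+\sum_{r\ge2}\frac{\alpha^{r-1}v^r}{r(r-1)}. \tag{3}$$
It follows that $|\chi(v)|\le|v|/8$ and $|\varphi(v)|\le C|v|$ on this disc. By Cauchy's estimate, their $r$th coefficients are at most $L^{r-1}/8$ and $CL^{r-1}$ in absolute value.

Let $\mathbb M$ be the Banach algebra of finite signed measures on finite point configurations in $[0,T]$. Its norm is the variation norm, and its product is convolution under superposition. On the ball $\|\mathbf v\|\le4$, the series $\chi$ has Lipschitz constant at most $\frac18\sum_{r\ge1} r2^{1-r}=\frac12$, and $\varphi$ has Lipschitz constant at most $C$. Indexing the networks by $0$ and $1$, we also have on this ball
$$\|\chi_0(\mathbf v)-\chi_1(\mathbf v)\|+\|\varphi_0(\mathbf v)-\varphi_1(\mathbf v)\|\le C(4L)^n\|\mathbf v\|. \tag{4}$$

For $t\le T$, define the measure
$$F(t)=\int_{\max(t,0)}^Te^{-(s-t)}(\delta_{\{s\}}-\delta_\emptyset)\,ds .$$
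It is norm-continuous in $t$, with $\|F(t)\|\le2$ and $\int\|F\|\,dt=2T$. By the contraction principle, the equation
$$\mathbf v(t)=F(t)+\int_t^Te^{-(s-t)}\chi(\mathbf v(s))\,ds$$
has a continuous solution with $\sup\|\mathbf v\|\le4$ and $\int\|\mathbf v\|\,dt\le4T$. Subtracting the two equations and using (4) gives
$$\int\|\mathbf v_0-\mathbf v_1\|\,dt\le\tfrac12\int\|\mathbf v_0-\mathbf v_1\|\,dt+CT(4L)^n .$$
Hence the measures $\Xi_i=\int\varphi_i(\mathbf v_i(t))\,dt$ satisfy $\|\Xi_0-\Xi_1\|\le CT(4L)^n$.

The maps $\nu\mapsto\int\prod_{t\in\omega}(1+f(t))\,\nu(d\omega)$ are continuous, linear and multiplicative on $\mathbb M$. They determine $\nu$, by uniqueness of Laplace functionals. Each sends $\mathbf v$ to a solution of the first equation in (2), and that solution is unique because $\chi$ is locally Lipschitz. So each sends $\Xi_i$ to the logarithm in (2).

On the other hand, the visible process on $[0,T]$ is the superposition of a Poisson process of nonempty clusters, with a finite intensity measure $Q_i$. Comparing generating functionals gives $\Xi_i=Q_i-\|Q_i\|\delta_\emptyset$. Therefore $\|Q_0-Q_1\|\le CT(4L)^n$. The two Poisson processes can be coupled to agree with probability at least $e^{-\|Q_0-Q_1\|}$. ∎

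**The matching equations.** Let $\mathcal V_n$ be the space of real polynomials of degree at most $n$ that vanish at $0$. Associate with a power series $F(v)$ the functional $P\mapsto[F(\partial)P](0)$, where $\partial$ denotes differentiation. Two series vanishing at $0$ agree through order $n$ exactly when their functionals agree on $\mathcal V_n$.

For $\alpha>0$, let $G_y$ be a Gamma variable with shape $y/\alpha$ and scale $\alpha$, with $G_0=0$. Then $\mathbb Ee^{vG_y}=e^{yU(v)}$, so $e^{yU}$ corresponds to $P\mapsto\mathbb EP(G_y)$. Multiplication by $v$ replaces $P$ by $P'$. We will also use the size-biasing identity
$$\mathbb E[G_y\phi(G_y)]=y\,\mathbb E\phi(G_{y+\alpha}). \tag{5}$$

Define operators and functionals on $\mathcal V_n$ by
$$\mathcal GP(y)=\mathbb EP(G_y),\qquad \mathcal TP=\mathcal G\big(P-\alpha\{P'-P'(0)\}\big),$$
$$\ell_1(P)=\alpha P'(0)+\sum_{r\ge2}\frac{\alpha^{r-1}P^{(r)}(0)}{r(r-1)},\qquad \ell_2(P)=\mu\sum_{r\ge2}\frac{\alpha^{r-1}P^{(r)}(0)}r .$$
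Write $a(P)=\sum_y a_yP(y)$. By (1) and (3), the networks $(0,a^0,m^0)$ and $(\alpha,a^1,m^1)$ match through order $n$ if, for every $P\in\mathcal V_n$,
$$a^0(P)=a^1(\mathcal TP)+\ell_1(P),\qquad m^0(P)=m^1(\mathcal GP)+\ell_2(P). \tag{6}$$
The next lemma produces nonnegative solutions.

**Lemma 2.** *Let $W>0$ on $Y$, and suppose $\|P\|=\max_Y|P|/W$ is a norm on $\mathcal V_n$. Let $\mathcal R$ be an operator with $\|\mathcal R-I\|\le1/2$, and let $\ell$ be a linear functional. There are nonnegative measures $s^0,s^1$ on $Y$ with*
$$s^0(P)=s^1(\mathcal RP)+\ell(P),\qquad (s^0+s^1)(W)\le2\|\ell\| .$$

*Proof.* Put $\ell^{(0)}=\ell$. By the Hahn–Banach theorem, $\ell^{(r)}=s^0_r-s^1_r$ on $\mathcal V_n$, for nonnegative measures with $(s_r^0+s_r^1)(W)=\|\ell^{(r)}\|$. Put $\ell^{(r+1)}=s_r^1\circ(\mathcal R-I)$, whose norm is at most $\|\ell^{(r)}\|/2$. Summing over $r$ gives the result. ∎

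**Splitting the nodes.** Assigning the events of a node independently and uniformly to several copies gives another Hawkes network (see Li and Pang, 2023). Split the visible node into two recorded nodes. Split hidden node $y$ into
$$n_y=\max\{1,\lfloor(m_y+\mu a_y)/\mu_-\rfloor\}$$
copies. Then $n_y\ge(m_y+\mu a_y)/(2\mu_-)\ge a_y$.

The new coefficients are $\beta_{ik}=r_iy_k$. Here $y_k$ is the weight of node $k$, while $r_i=1/2$ for a recorded node and $r_i=a_y/n_y\le1$ for a copy of node $y$. Consequently:

- The four recorded coefficients equal $\alpha/2$, and the recorded background rates equal $\mu_-$.
- Each hidden background rate is at most $2\mu_-$. It is at least $\mu_-$ if $m_y\ge\mu_-$.
- Each row sum is at most $\sum_ky_k\le2\alpha+\sum_y y\{1+(m_y+\mu a_y)/\mu_-\}$.
- Each recorded column sum equals $\alpha(1+\sum_ya_y)$.

The same random labelling is applied to both networks, so splitting does not increase total variation.

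## Appendix B. Proof of Main Results

We use four classical facts.

**(F1)** (Borwein and Erdélyi, 1995.) If $\deg P\le n$ and $|P|\le1$ on $[0,L]$, then $|P'|\le2n^2/L$ on $[0,L]$, and $|P(z)|\le(4z/L)^n$ for $z\ge L$. A trigonometric polynomial $Q$ of degree $n$ satisfies $\sup|Q'|\le n\sup|Q|$.

**(F2)** (Freud, 1977; Mhaskar and Saff, 1984.) If $Q$ is a polynomial of degree at most $n$, then
$$\sup_{\mathbb R}|Q'(x)|e^{-x^2}\le C\sqrt n\,\sup_{\mathbb R}|Q(x)|e^{-x^2},$$
and the supremum on the right is attained in $[-\sqrt n,\sqrt n]$.

**(F3)** (Descartes' rule.) A nonzero linear combination of $n$ real powers of $z$ has at most $n-1$ positive zeros.

**(F4)** (Two-constants theorem; Ransford, 1995.) Let $A\ge1\ge\varepsilon$. If an entire function is bounded by $A$ on the unit disc and by $\varepsilon$ on $[0,1/3]$, then it is bounded by $A\varepsilon^c$ on the circle of radius $1/2$.

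### B.1 Lower bounds

**Lemma 3.** *Let $\tau\le\tau_0$ and let $n\ge1$ be an integer. In each case below there are two networks, with all four recorded coefficients equal to $0$ in one and to $\tau$ in the other, whose records satisfy*
$$1-\mathrm{TV}\ge\exp(-CT\tau^{n/6})\qquad\text{for every }T.$$

*(a) If $n\le c\tau^{-1/5}$, the networks can be taken in $\mathcal N^\circ(2,Cn,\tau)$, with $q\le Cn$.*

*(b) If $n\le c\tau^{-1/3}$, they can be taken in $\mathcal N(2,Cn,\tau)$.*

*Proof.* Put $\alpha=2\tau$. Let $\epsilon$ be a sufficiently small constant. The constants $C$ in the estimates below do not depend on $\epsilon$.

*(a)* We may assume $\alpha n^5\le\epsilon^2$. Set
$$L=2\sqrt{\alpha n^3},\qquad \kappa=2n^2/L .$$
Then $\alpha\kappa^2=n$, $nL\le2\epsilon$, $\alpha\kappa\le\epsilon$, $\alpha/L\le\epsilon$ and $L\le3\tau^{1/5}$.

Let $Y$ be the $2n$ Chebyshev zeros mapped to $(0,L)$, and let $W=1$. In the angular variable, every point of $[0,L]$ is within $\pi/(4n)$ of $Y$. By (F1),
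$$\sup_{[0,L]}|P|\le(1-\pi/4)^{-1}\|P\|\qquad(P\in\mathcal V_n).$$

In the supremum norm on $[0,L]$, (F1) gives $\|\partial\|\le\kappa$ on polynomials of degree at most $n$. Hence $\|U(\partial)-\partial\|\le\alpha\kappa^2=n$. The factorization $e^{yU(v)}=e^{yv}e^{y(U(v)-v)}$ gives
$$\mathcal GP(y)=\sum_{r\ge0}\frac{y^r}{r!}\big[(U(\partial)-\partial)^rP\big](y).$$
Returning to the norm on $Y$, we obtain
$$\|\mathcal G-I\|\le C(e^{nL}-1)\le C\epsilon,\qquad \|\mathcal T-\mathcal G\|\le C\alpha\kappa\le C\epsilon,\qquad \|\ell_1\|+\|\ell_2\|\le Cn .$$

Apply Lemma 2 to $(\mathcal T,\ell_1)$ to obtain $a^0,a^1$. Let $\underline m$ put mass $\mu_-$ at each point of $Y$. Apply Lemma 2 to $\mathcal G$ and the functional $\ell_2+\underline m\circ(\mathcal G-I)$, and set $m^i=\underline m+s^i$. These measures solve (6), and each has mass at most $Cn$.

After splitting, there are at most $Cn$ nodes, all background rates lie in $[\mu_-,2\mu_-]$, and all coefficients are at most $L$. Row sums, column sums and $\|B\|_2$ are thus at most $CnL\le C\epsilon$. For small $\epsilon$, Assumptions 1–4 and the hypotheses of Lemma 1 hold. Finally, $4L\le\tau^{1/6}$ for small $\tau$.

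*(b)* We may assume $\alpha n^3\le\epsilon^2$. Set
$$\sigma=\alpha n/\epsilon,\qquad L=4n\sigma .$$
Then $nL\le4\epsilon$, $\alpha/L\le\epsilon$ and $L\le4\alpha^{1/3}$. Write $P(y)=y\phi(y)$, and put $|\phi|_*=\sup_{y\ge0}|\phi(y)|e^{-y/\sigma}$.

Apply (F2) to the even polynomial $Q(x)=\phi(\sigma x^2)$ and to $Q'$. Since $\phi'(\sigma x^2)=Q'(x)/(2\sigma x)$ and $|Q'(x)/x|\le\sup_{[0,x]}|Q''|$, we get, for $y,z\ge0$,
$$\alpha|\phi'|_*\le C\epsilon|\phi|_*,\qquad |\phi(z)-\phi(y)|\le C\sqrt{\epsilon/\alpha}\;|\sqrt z-\sqrt y|\,e^{\max(y,z)/\sigma}|\phi|_* . \tag{7}$$

The function $Q(x)e^{-x^2}$ attains its largest absolute value on $[0,2\sqrt n]$, where its derivative is bounded by $C\sqrt n\,|\phi|_*$. For a large absolute integer $K_0$, the choices
$$Y=\Big\{\frac{\sigma k^2}{K_0^2n}:1\le k\le2K_0n\Big\}\subset(0,L],\qquad W(y)=ye^{y/\sigma}$$
therefore give $\|P\|\le|\phi|_*\le2\|P\|$.

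By (5), $\mathcal GP(y)=y\,\mathbb E\phi(G)$ with $G=G_{y+\alpha}$. This variable has mean $y+\alpha$ and variance $\alpha(y+\alpha)$, so $\mathbb E(\sqrt G-\sqrt y)^2\le4\alpha$. For $y\le L$,
$$\log\mathbb Ee^{2(G-y)/\sigma}=(y+\alpha)U(2/\sigma)-\frac{2y}\sigma\le\frac{2\alpha}\sigma+\frac{4\alpha(y+\alpha)}{\sigma^2}\le C\epsilon .$$
The Cauchy–Schwarz inequality and (7) now give $\|\mathcal G-I\|\le C\sqrt\epsilon$.

Next, $\{P'-P'(0)\}/y=\phi'+\{\phi-\phi(0)\}/y$ has $|\cdot|_*$-norm at most $2|\phi'|_*$. Hence $\|\mathcal T-\mathcal G\|\le C\epsilon$. Moreover,
$$\ell_1(P)=\alpha\phi(0)+\sum_{r\ge1}\frac{\alpha^r\phi^{(r)}(0)}r,\qquad \ell_2(P)=\mu\sum_{r\ge1}\alpha^r\phi^{(r)}(0),$$
so both functionals have norm at most $C\epsilon$ by (7).

Lemma 2 solves (6) with $\sum_y y(a^i_y+m^i_y)\le C\epsilon$. Since $\sum_{y\in Y}y\le2K_0nL\le C\epsilon$, all row sums after splitting are at most $C\epsilon$. Since $\min Y=\alpha/(\epsilon K_0^2)$, so are the recorded column sums. Each recorded row has at most $2K_0n+1$ distinct nonzero values. Lemma 1 applies, and again $4L\le\tau^{1/6}$ for small $\tau$. ∎

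**Proof of the lower bounds in Theorems 1 and 2.** For Theorem 1, use Lemma 3(b) with $n=\lfloor c\,d_\tau\rfloor$. For Theorem 2, use Lemma 3(a) with $n=\lfloor c\min(d,\tau^{-1/5})\rfloor$. Choose $c$ so that the lemma applies and $Cn\le d$, and then choose $d_0,\tau_0$ so that $n\ge1$.

Form $\lfloor p/2\rfloor$ disjoint components, choosing each independently and uniformly from the two networks. If $p$ is odd, add an isolated recorded node of rate $\mu_-$. Every outcome belongs to the required class.

If $CT\tau^{n/6}\le\frac14\log p$, the Bayes error for each component is at least $\frac12p^{-1/4}$. By independence, the Bayes probability of recovering $S$ is at most
$$\big(1-\tfrac12p^{-1/4}\big)^{\lfloor p/2\rfloor}<\tfrac34 .$$
Thus $T^*\ge(4C)^{-1}\tau^{-n/6}\log p\ge\tau^{-n/7}\log p$ for small $\tau$. ∎

**Proof of Corollary 1.** We have $n\le1+\tau^{-1/5}/\log(1/\tau)$, so Lemma 3(a) applies. It gives part 1. Since $\tau^{n/6}\le T^{-3}$, it also gives part 2.

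For part 3, write $\lambda_i=\mu_i+r_iX$ with $X=\sum_ky_kx_k$. Put $\theta=1/(3\tau^{1/5})$ and $V=e^{\theta X}$. We have $\theta y_k\le1$ and $\sum_ky_k\le C\epsilon$. With $\epsilon$ fixed small enough,
$$\mathcal AV\le\theta V\Big\{-X+2(\mu_++X)\sum_ky_k\Big\}\le\theta V\Big(\frac14-\frac X2\Big)\le-V+2e^{\theta/2}.$$
This drift inequality gives $\mathbb EV\le2e^{\theta/2}$ in stationarity. Dynkin's formula, stopped when $X$ first reaches $1$, then yields
$$\mathbb P\Big(\sup_{[0,T]}X\ge1\Big)\le2(1+T)e^{-\theta/2}\le2(1+T)T^{-3}\le1/T .$$

For part 4, the covariance matrix of all the $x_k$ is
$$\Sigma=\int_0^\infty e^{-2t}e^{tB}\,\mathrm{diag}(\Lambda)\,e^{tB^\top}dt .$$
The entries of $B$ are at most $L$ and its row sums are at most $1/2$, so the entries of $e^{tB}-I$ are at most $2Le^{t/2}$. Hence those of $\Sigma-\frac12\mathrm{diag}(\Lambda)$ are at most $C(L+nL^2)\le CL$. The recorded block of $\Sigma$ therefore has eigenvalues at least $\mu_-/4$. For $i,j\le2$,
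$$\Big|\mathrm{Cov}\Big(x_j,\sum_{k>2}\beta_{ik}x_k\Big)\Big|\le CnL^2\le Cn^4\tau ,$$
which proves part 4. ∎

### B.2 Upper bound

Define $J_i\phi(\lambda)=\lambda_i\phi(\lambda+B_{\cdot i})$. For a word $w$, put
$$[w]=\mathbb E[J_{w_1}\cdots J_{w_r}1].$$
For the recorded node $i$, define the formal power series
$$D(v)=\sum_rD_rv^r=\mathbb E\big[e^{-vJ_i}\mathcal Ae^{vJ_i}1\big].$$
Lemma 4 shows that the pattern means determine these quantities stably. Lemmas 5 and 6 show that these quantities determine the edges. Tildes refer to a second network, which may have a different number of hidden nodes.

**Lemma 4.** *Under Assumption 1, each $g_\pi$ extends to an entire function of $h$, bounded by $(CR)^R$ on the unit disc, and $\mathbb EH_\pi^2\le(CR)^{2R}$. If two networks satisfy $|g_\pi-\tilde g_\pi|\le\varepsilon\le1$ for every pattern, then their values of $[w]$ and $D_r$, for $|w|,r\le R$, differ by at most $(CR)^R\varepsilon^c$.*

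*Proof.* Let $z=\max_k(\mathbb E\lambda_k^r)^{1/r}$. The identity $\mathbb E\mathcal A\lambda_k^r=0$ at a maximizing $k$, together with Hölder's inequality, gives
$$r(1-\rho)z^r\le r\mu_+z^{r-1}+\sum_{s=2}^r\binom rsz^{r-s+1}.$$
If $z\ge r$, the sum is at most $r^2z^{r-1}$. Thus $z\le Cr$ in all cases.

On polynomials of degree at most $R$, use the norm $\|\sum_\nu c_\nu\lambda^\nu\|=\sum_\nu|c_\nu|R^{|\nu|}$. The moment bound gives $|\mathbb E\phi|\le C^R\|\phi\|$. Shifting a monomial $\lambda_{i_1}\cdots\lambda_{i_r}$ by $B_{\cdot k}$ changes it by a polynomial of norm
$$R^r\Big\{\prod_l(1+\beta_{i_lk}/R)-1\Big\}\le eR^{r-1}\sum_l\beta_{i_lk}.$$
Summing over $k$ and using Assumption 1 gives $\|\mathcal A\|\le CR$. Likewise, $\|J_k\phi\|\le eR\|\phi\|$ when $\deg\phi<R$. None of these bounds involves $p$ or $q$.

By compensation and the Markov property,
$$g_\pi=h^r\int_\Omega\mathbb E\big[J_{w_1}e^{h(t_2-t_1)\mathcal A}J_{w_2}\cdots e^{h(t_r-t_{r-1})\mathcal A}J_{w_r}1\big]dt .$$
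Here $\Omega$ is the region of the pattern rescaled to $h=1$. It has volume $1/(k!(r-k)!)$, and $t_r-t_1\le3$ on it. This proves the first assertion.

Let $N$ count the events of nodes $i,j$ in $(0,1]$. The same formula for product densities, with $2R$ in place of $R$, gives $\mathbb E\binom Ns\le(CR)^{2R}$ for $s\le2R$. The second assertion follows from
$$H_\pi^2\le\binom Nr^2\le\sum_{s\le2r}3^s\binom Ns .$$

By (F4) and Cauchy's estimate, the Taylor coefficients of $g_\pi-\tilde g_\pi$ through order $R+1$ are at most $(CR)^R\varepsilon^c$. For $k=r$, the coefficient of $h^r$ in $g_\pi$ is $[w]/r!$. For $w=i\cdots i$ and $0<k<r$, changing $s$ from $1$ to $2$ lengthens only the $k$th gap. It therefore increases the coefficient of $h^{r+1}$ by
$$\frac{\mathbb E[J_i^k\mathcal AJ_i^{r-k}1]}{k!(r-k)!}.$$
This expression vanishes for $k=0$ and $k=r$, and its alternating sum over $k$ is $D_r$. For $[w]$, the extra factor $r!$ is offset by the volume $1/r!$ of $\Omega$ in the bound on $g_\pi$. Indeed, (F4) applied to $r!(g_\pi-\tilde g_\pi)$, divided by its bound $A=2(CR)^R\ge r!$, bounds this function by $A\varepsilon^c$ on the circle of radius $1/2$. The last assertion follows. ∎

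We next compute $D$. Put $\alpha=\beta_{ii}$ and $y_k=\beta_{ik}$, and define $U=U(v)$ as before. Since $J_i^r1=\lambda_i(\lambda_i+\alpha)\cdots(\lambda_i+(r-1)\alpha)$, we have $e^{vJ_i}1=e^{U\lambda_i}$. Since $J_i(\lambda_k\phi)=(\lambda_k+\beta_{ki})J_i\phi$, we also have
$$e^{-vJ_i}\big(\lambda_ke^{U\lambda_i}\big)=\lambda_k-v\beta_{ki}\lambda_i . \tag{8}$$
Now $\mathcal Ae^{U\lambda_i}=e^{U\lambda_i}\{U(\mu_i-\lambda_i)+\sum_k\lambda_k(e^{y_kU}-1)\}$. Applying (8) gives
$$D(v)=(\mu_i-\Lambda_i)U+\Lambda_i\alpha vU+\sum_k(\Lambda_k-v\beta_{ki}\Lambda_i)(e^{y_kU}-1). \tag{9}$$
The term $\alpha vU$ carries the signal. We construct a polynomial on which it is large and negative, while the other terms stay bounded above.

**Lemma 5.** *Suppose two networks in $\mathcal N(p,d,\tau)$ have $\beta_{ii}\ge\tau$ and $\tilde\beta_{ii}=0$, where $\tau\le1/2$. Then*
$$\max_{r\le Cd_\tau}|D_r-\tilde D_r|\ge\tau^{Cd_\tau}.$$

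*Proof.* For a polynomial $P$ with $P(0)=0$ and $P'(0)=1$, put $\mathcal L(P)=\sum_rD_rP^{(r)}(0)$. Frullani's integral gives $\alpha U(v)=\int_0^\infty(e^{vz}-1)e^{-z/\alpha}\,dz/z$. Hence (9) yields
$$\mathcal L(P)=(\mu_i-\Lambda_i)\,\mathbb E\frac{P(G_\alpha)}{G_\alpha}+\Lambda_i\,\mathcal I+\sum_k\Big[\Lambda_k\mathbb EP(G_{y_k})-\Lambda_i\beta_{ki}\{\mathbb EP'(G_{y_k})-1\}\Big], \tag{10}$$
where
$$\mathcal I=\int_0^\infty\{P'(z)-1\}e^{-z/\alpha}\frac{dz}z .$$
For the second network,
$$\tilde{\mathcal L}(P)=\tilde\mu_i-\tilde\Lambda_i+\sum_k\Big[\tilde\Lambda_kP(\tilde y_k)-\tilde\Lambda_i\tilde\beta_{ki}\{P'(\tilde y_k)-1\}\Big]. \tag{11}$$

*Scales.* Let $K_1\ge1$ be a constant to be chosen. Until it is chosen, $C$ does not depend on it. Set
$$\eta=\alpha/K_1,\qquad n=\lceil96K_1d_\tau\rceil,\qquad L=n^2\eta\ge96n\alpha .$$
Call a weight *large* if it exceeds $L/8$. In either network, row $i$ has at most $\min(d,8/L)$ distinct large weights. This number is at most $n$: either $d_\tau=d$, or $n^3\ge8K_1/\tau$ and then $8/L\le n$.

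*The polynomial.* Let $\psi_k$ be the density of $G_{y_k}$, and put
$$\psi=\sum_{k:\,y_k>L/8}(\Lambda_k\psi_k+\Lambda_i\beta_{ki}\psi_k').$$
The function $e^{z/\alpha}\psi(z)$ is a combination of at most $2n$ powers of $z$. By (F3), $\psi$ changes sign at most $2n-1$ times on $(0,\infty)$.

With $\mathrm{Ch}_n$ the Chebyshev polynomial of the first kind, define
$$P_0(z)=\frac\eta2\{1-\mathrm{Ch}_n(1-2z/L)\},\qquad P(z)=P_0(z)\prod_l(1-z/z_l).$$
The list $(z_l)$ contains:

- each sign change of $\psi$ in $(L,\infty)$, once;
- each distinct value $\tilde y_k>L$, twice;
- the point $L$, once or twice.

Since $P_0$ has constant sign on $(L,\infty)$, so does $P\psi$. Choose the multiplicity of $L$ so that $P\psi\le0$ there. The list has at most $5n$ entries. Thus $\deg P\le6n$, $P(0)=P(L)=0$ and $P'(0)=1$.

*Bounds on $P$.* On $[0,L]$ we have $0\le P_0\le\min(z,\eta)$ and $|P_0'|\le1$. The product over $l$ lies in $[0,1]$, and its derivative is at most $5n/L$ in absolute value. Together with (F1), this gives on $[0,L]$
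$$0\le P\le\min(z,\eta),\qquad |P^{(r)}|\le2(72/\eta)^{r-1}\quad(r\ge1). \tag{12}$$
Put $\omega(z)=1+e^{(2z-L)/(4\alpha)}$. For $z\ge L$ we have $(4z/L)^{6n}\le e^{z/(4\alpha)}\le\omega(z)$. By (F1), for all $z\ge0$,
$$|P(z)|\le\min(z,\eta)\,\omega(z),\qquad |P'(z)|\le2\omega(z). \tag{13}$$
Moreover, $\mathbb E\omega(G_y)=1+2^{y/\alpha}e^{-L/(4\alpha)}\le2$ whenever $y\le L/4$.

*The nuisance terms.* Both $P$ and $P'$ vanish at every $\tilde y_k>L$. Thus (11), (12) and Assumptions 1–2 give $|\tilde{\mathcal L}(P)|\le C$.

By (13), the first term of (10) is at most $C$ in absolute value. If $y_k\le L/8$, then (5) and (13) give $\mathbb E|P(G_{y_k})|\le2y_k$ and $\mathbb E|P'(G_{y_k})|\le4$. These indices contribute at most $C$ in total, again by Assumptions 1–2.

For the large weights, split each expectation at $L$. By (12), the parts over $[0,L]$, together with the constant terms, contribute at most $C$. Since $P(L)=0$, integration by parts shows that the remaining parts sum to
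$$\int_L^\infty P\psi\,dz\le0 .$$
We conclude that $\mathcal L(P)\le C+\Lambda_i\mathcal I$.

*The signal.* By (12), the part of $\mathcal I$ over $[0,\eta]$ is at most $144$. Integration by parts, $P(\eta)\ge0$ and (13) give
$$\int_\eta^\infty P'(z)e^{-z/\alpha}\frac{dz}z\le\eta\int_\eta^\infty\omega(z)e^{-z/\alpha}\Big(1+\frac z\alpha\Big)\frac{dz}{z^2}\le3 .$$
Finally, $\int_\eta^\infty e^{-z/\alpha}dz/z\ge e^{-1}\log K_1$. Therefore
$$\mathcal L(P)\le C-\mu_-e^{-1}\log K_1 .$$
Fix $K_1$ so that $\tilde{\mathcal L}(P)-\mathcal L(P)\ge1$. By (12), $\sum_{r\le6n}|P^{(r)}(0)|\le\tau^{-Cd_\tau}$, and the lemma follows. ∎

**Lemma 6.** *Let $i\ne j$, and suppose two networks in $\mathcal N(p,d,\tau)$ have $\beta_{ij}\ge\tau$ and $\tilde\beta_{ij}=0$. Suppose their values of $[w]$ differ by at most $\varepsilon=c\tau^4$ for all words in $i,j$ of length at most four, where $c$ is a sufficiently small constant. Then $\beta_{ii}\ge\tau$ and $\tilde\beta_{ii}=0$.*

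*Proof.* Write $\alpha=\beta_{ii}$, $\beta=\beta_{ij}$ and $\zeta=\beta_{ji}$. By (8),
$$\mathbb E\big[e^{-vJ_i}J_je^{vJ_i}1\big]=(\Lambda_j-v\zeta\Lambda_i)e^{\beta U}.$$
The first three derivatives at $0$ are fixed linear combinations of the $[w]$ with $|w|\le4$. They equal
$$\beta\Lambda_j-\zeta\Lambda_i,\qquad \beta\{(\beta+\alpha)\Lambda_j-2\zeta\Lambda_i\},\qquad \beta(\beta+\alpha)\{(\beta+2\alpha)\Lambda_j-3\zeta\Lambda_i\}.$$

The last two vanish in the second network. In the first network, both expressions in braces are therefore $O(\varepsilon/\tau^2)$. It follows that $\alpha\Lambda_j$, $\beta\Lambda_j$ and $\zeta\Lambda_i$ agree up to $O(\varepsilon/\tau^2)$. In particular $\alpha>0$, so $\alpha\ge\tau$ by Assumption 3. Comparing the first derivatives now gives $\tilde\zeta=O(\varepsilon/\tau^2)$.

Direct expansion shows that, in any network,
$$[iji]-[iij]=\beta[ij]-\zeta[ii],\qquad [jij]-[jji]=\zeta[ji]-\beta[jj].$$
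Both quantities are $O(\varepsilon/\tau^2)$ in the second network, and hence in the first. Substituting $\zeta=\beta\Lambda_j/\Lambda_i+O(\varepsilon/\tau^2)$ and dividing by $\beta$, we find
$$V:=\frac{[ii]}{\Lambda_i^2}+\frac{[jj]}{\Lambda_j^2}-\frac{[ij]+[ji]}{\Lambda_i\Lambda_j}=O(\varepsilon/\tau^3).$$
Since $\Lambda_i=[i]$ and $\Lambda_j=[j]$, the same bound holds for $\tilde V$. But in any network,
$$V=\mathbb E\Big(\frac{\lambda_i}{\Lambda_i}-\frac{\lambda_j}{\Lambda_j}\Big)^2+\frac{\beta_{ii}-\beta_{ij}}{\Lambda_i}+\frac{\beta_{jj}-\beta_{ji}}{\Lambda_j}.$$
For the second network, this gives $\tilde\beta_{ii}\le C\varepsilon/\tau^3<\tau$. Assumption 3 forces $\tilde\beta_{ii}=0$. ∎

**Proof of the upper bound in Theorem 1.**

*Separation.* Take $R=\lceil Cd_\tau\rceil$ with $C$ large. Since $R\le C\tau^{-1/3}$, we have $(CR)^R\le\tau^{-Cd_\tau}$. Consider two networks in the class with $\beta_{ij}>0$ and $\tilde\beta_{ij}=0$. By Lemmas 5 and 6, some $[w]$ or $D_r$ of order at most $R$ differs between them by at least $\tau^{Cd_\tau}$. Lemma 4 then gives a pattern with
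$$|g_\pi-\tilde g_\pi|\ge5\Delta,\qquad \Delta=\tau^{C_1d_\tau},$$
for a constant $C_1$.

By Cauchy's estimate, each $g_\pi$ is $(CR)^R$-Lipschitz in $h\in[0,1/3]$. On a grid of widths with spacing $\tau^{C_2d_\tau}$, for $C_2$ large, the difference is still at least $4\Delta$. There are at most $\tau^{-Cd_\tau}$ grid patterns for each pair. If all their means are estimated within $\Delta$, the procedure returns $S$.

*Independent blocks.* Take $M=\lceil\tau^{-C_3d_\tau}\rceil$ with $C_3$ large. Summed over immigrant types and weighted by their rates, the mean density of events of node $i$ at cluster age $t>0$ is
$$\big[Be^{t(B-I)}(\mu_k)_k\big]_i\le\mu_+e^{-(1-\rho)t}. \tag{14}$$
Say that a cluster *reaches* a window if it has an event of node $i$ or $j$ there.

First compute each count using only the clusters born in its own block. These counts are independent across blocks. Adding to each block an independent copy of the older clusters produces independent copies of $H_\pi$. By (14), this changes a given group with probability at most $CMe^{-(1-\rho)M}$.

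By Lemma 4 and Chebyshev's inequality, each such group average is therefore within $\Delta$ of $g_\pi$ with probability at least
$$1-\frac{(CR)^{2R}}{M\Delta^2}-CMe^{-(1-\rho)M}\ge\frac45 .$$
By Hoeffding's inequality, more than $3K/10$ groups fail with probability at most $e^{-K/50}$.

*Older clusters.* Let $Z$ be the number of windows reached by a cluster born before their block. A cluster born after time $0$ that reaches $k$ such windows has an event of node $i$ or $j$ at age at least $kM$. One born before time $0$ has such an event at time at least $kM$. By (14), the expected number of clusters reaching at least $k$ such windows is at most $CKM^2e^{-(1-\rho)kM}$. The exponential formula for the Poisson process of clusters gives
$$\log\mathbb Ee^Z\le CKM^2\sum_{k\ge1}e^{k-(1-\rho)kM}\le K/100 .$$
Hence $\mathbb P(Z\ge K/10)\le e^{-K/50}$.

Outside these two events, at least $3K/5$ of the actual group averages are within $\Delta$ of $g_\pi$, and so is their median. A union bound over pairs and patterns gives
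$$\mathbb P(\widehat S\ne S)\le2p^2\tau^{-Cd_\tau}e^{-K/50}.$$
Since $K=\lfloor T/(M(M+1))\rfloor$, this is at most $\delta$ once $T\ge\tau^{-Cd_\tau}\log(p/\delta)$. ∎
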